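# Can We Rank Well from $O(n\log n)$ Random Pairs without Low Rank?

Claude

*Autonomous unpublished manuscript*

## Abstract

Rajkumar and Agarwal (2016) showed that repeated comparisons of $O(n\log n)$ random pairs suffice to rank $n$ items accurately when the preference matrix has low rank under a known link. We show that neither the link nor the low rank is needed. We introduce the *secant rank* of a preference matrix. It is bounded for incoherent low-rank matrices under any bi-Lipschitz link, and also for broad monotone, smooth and analytic models, whose rank can be nearly full under every link. We give a parameter-free polynomial-time algorithm that learns any matrix of bounded secant rank from $O(n\log n)$ random pairs, with error polynomially small in $n$. For smooth nonparametric models, earlier guarantees at this number of pairs were only inverse polylogarithmic.

When preferences are an unknown identifiable $s$-smooth function of $D$ hidden attributes per item, with $s>1$, a second algorithm attains the minimax rate in both the number of pairs and the number of comparisons per pair. Exact ranking from $O(n\log n)$ random pairs is then possible if $s>2D$ and impossible if $s<2D$.

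**Keywords:** Ranking; pairwise comparisons; high-rank matrix completion.

## 1. Introduction

Consider $n$ items and an unknown matrix $\mathbf P$, where $P_{ij}$ is the probability that item $i$ beats item $j$. We draw $m$ pairs at random and compare each of them $K$ times. When $m=O(n\log n)$, two typical items have neither met nor shared an opponent. Increasing $K$ removes the noise on the sampled pairs, but everything we learn about the other pairs must come from the structure of $\mathbf P$. We ask what structure lets so few pairs give high accuracy, meaning error $n^{-\Omega(1)}$.

Negahban et al. (2012) treated the Bradley–Terry–Luce (BTL) model. Rajkumar and Agarwal (2016) treated all transitive matrices that are incoherent and of low rank under a known link, by a reduction to low-rank matrix completion (Keshavan et al., 2009). In both cases a fixed set of $O(n\log n)$ pairs gives ever higher accuracy as $K$ grows.

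Beyond low rank, the guarantees we know of are much weaker. For an unknown link, the bound of Ganti et al. (2015) needs $m\gg n^{4/3}$. For latent variable models $P_{ij}=f(x_i,x_j)$ with $f$ unknown, nearest-neighbor methods need overlapping rows, so $m\gg n^{3/2}$ (Song et al., 2016; Sadhukhan et al., 2024). Polynomial lifting also relies on such overlaps (Ongie et al., 2017). Spectral and nuclear-norm methods work with $O(n\log n)$ pairs, but they treat $\mathbf P$ as approximately low-rank, and their errors are powers of $n/m$ (Chatterjee, 2015; Xu, 2018; Xiang et al., 2021). The rate-optimal graphon estimator of Gao et al. (2015) is not known to be efficiently computable, and concerns one binary observation per pair.

**Table 1:** Our results and earlier guarantees. The error is the root mean squared error in $\mathbf P$, for large $K$ where the method can use it.

| Algorithm | Class of models | # Pairs | Error |
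|---|---|---|---|
| Negahban et al. (2012) | BTL | $O(n\log n)$ | arbitrarily small |
| Rajkumar and Agarwal (2016) | rank $r$, known link | $O(nr\log n)$ | arbitrarily small |
| Ganti et al. (2015) | rank $r$, unknown link | $\gg n^{4/3}$ | $o(1)$ |
| Song et al. (2016) | Lipschitz $f$ | $\gg n^{3/2}$ | $o(1)$ |
| Xu (2018) | $s$-smooth $f$ | $O(n\log n)$ | $(\log n)^{-s/(2s+D)}$ |
| This work | secant rank $\rho$ | $O(\rho^4n\log n)$ | $n^{-c/\rho^4}$ |
| This work | identifiable $s$-smooth $f$ | $O(n\log n)$ | $(n\log n)^{-s/(2D)}$, optimal |

In this paper we replace low rank by a much weaker requirement. Instead of asking that the rows of $\mathbf P$ lie in a subspace, we ask that some bounded linear measurements, unknown to the learner, detect every difference between two rows. Our algorithm repeatedly subtracts a block-constant estimate from fresh observations and splits the blocks using what remains. The sampling error is proportional to the residual, and our condition ensures that a fixed fraction of the residual is always detectable. Each batch of $O(n)$ pairs therefore reduces the error by a constant factor.

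Several ingredients are borrowed. The refinement of partitions comes from the weak regularity lemma of Frieze and Kannan (1999), and its geometric convergence resembles that of the trees of Dasgupta and Freund (2008). Using fresh samples on a residual is familiar from low-rank completion (Gross, 2011; Kelner et al., 2023). Secants are used in dimension reduction by Broomhead and Kirby (2000). Our second algorithm can be seen as an iterated, multivariate form of the sorting-and-smoothing method of Chan and Airoldi (2014).

### 1.1. Summary of Contributions

- We define the secant rank and bound it for low-rank, monotone, smooth and analytic preference models.
- We give a parameter-free algorithm that learns every matrix of bounded secant rank to error $n^{-\Omega(1)}$ from $O(n\log n)$ random pairs. It tolerates misspecification and does not need transitivity.
- For identifiable smooth models we determine the minimax rate up to constants, attain it in polynomial time, and locate the smoothness threshold for exact ranking.

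### 1.2. Organization

Section 2 gives background and Section 3 introduces the secant rank. Section 4 describes the algorithms, Section 5 gives their guarantees, and Section 6 gives lower bounds. Proofs are in the Appendix.

## 2. Preliminaries and Background

### 2.1. Problem Setup

A preference matrix is a matrix $\mathbf P\in[0,1]^{n\times n}$ with $P_{ij}+P_{ji}=1$. We receive $m$ independent observations $(I,J,Y)$. The pair $(I,J)$ is uniform on $[n]^2$, and $Y$ is the fraction of $K$ independent comparisons won by $I$, with $Y=\frac12$ if $I=J$.

Rajkumar and Agarwal sample pairs without replacement. For $m=o(n^{4/3})$, with high probability we draw no pair three times, so their data with $2K$ comparisons per pair can simulate ours.

For a ranking $\sigma$, let $\mathrm{dis}(\sigma,\mathbf P)$ be the fraction of the $\binom n2$ pairs in which the lower-ranked item wins with probability above $\frac12$. A *$\gamma$-approximate ranking routine* PR takes a tournament and minimizes dis on it within a factor $\gamma$. Ranking by number of wins gives $\gamma=5$ (Coppersmith et al., 2006), and every fixed $\gamma>1$ is achievable in polynomial time (Kenyon-Mathieu and Schudy, 2007).

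We write $|\cdot|$ for the Euclidean norm and avg for an average. For vectors and matrices indexed by items we normalize:
$$\langle v,w\rangle=\operatorname*{avg}_i v_iw_i,\qquad \|v\|^2=\langle v,v\rangle,\qquad \|\mathbf A\|^2=\operatorname*{avg}_{i,j}A_{ij}^2,\qquad \mathbf A[v]_i=\operatorname*{avg}_jA_{ij}v_j .$$
The same notation is used when the entries $v_j$ are themselves vectors. Constants $c,C>0$ may change from line to line.

### 2.2. Classes of Preference Matrices

The class $\mathcal P^{\rm ST}$ consists of the matrices for which the relation $P_{ij}>\frac12$ is transitive. A *link* is a strictly increasing function $\psi$, and $\mathcal P^{{\rm LR}(\psi,r)}$ consists of the matrices with $\operatorname{rank}\psi(\mathbf P)\le r$. The class $\mathcal P^{{\rm FT}(L)}$ consists of the matrices with *few near-ties*:
$$\#\{j\ne i:\ |P_{ij}-\tfrac12|\le t\}\le Ltn\qquad\text{for all }i\text{ and all }t>0 .$$

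### 2.3. Grothendieck's Inequality

**Theorem 1 (Grothendieck; Alon and Naor, 2006)** *For a real matrix $\mathbf A$, let $M$ be the maximum of $x^\top\mathbf Ay$ over sign vectors $x,y$. Then $\sum_{ij}A_{ij}\,p_i\cdot u_j\le2M$ for all vectors $p_i,u_j$ of Euclidean norm at most one. A deterministic polynomial-time algorithm finds sign vectors with $x^\top\mathbf Ay\ge c_0M$, for an absolute constant $c_0>0$.*

If $\mathbf A$ is positive semidefinite, then $\max(x^\top\mathbf Ax,\,y^\top\mathbf Ay)\ge x^\top\mathbf Ay$. In that case both statements hold with $x=y$.

## 3. Low-Secant-Rank Preferences

A *secant* of $\mathbf P$ is the difference of two of its rows.

**Definition 2 (Secant rank)** *Let $\rho\ge1$. A preference matrix has* secant rank at most $\rho$, *written $\mathbf P\in\mathcal P^{{\rm SR}(\rho)}$, if there are vectors $u_1,\dots,u_n$ in the unit ball of some Euclidean space such that every secant $v$ satisfies*
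$$\max_j|v_j|\ \le\ \rho\,\Big|\operatorname*{avg}_j v_ju_j\Big| .$$

The vector $z_i=\mathbf P[u]_i$ is a generalized Borda score of item $i$. The condition says that items with close scores perform similarly against every opponent. The vectors $u_j$ are not given to the learner.

Secant rank extends rank and incoherence, with no reference to a condition number.

**Proposition 3** *Let $\psi(\mathbf P)=\mathbf U\boldsymbol\Sigma\mathbf V^\top$, where $\mathbf V^\top\mathbf V=n\mathbf I_r$ and the rows of $\mathbf V$ have squared norm at most $\mu_0r$. Suppose the difference quotients of $\psi$ on the entries of $\mathbf P$ lie in $[a,La]$ for some $a>0$. Then $\mathbf P\in\mathcal P^{{\rm SR}(L\mu_0r)}$.*

The extension is far from an equivalence.

**Proposition 4** *If within each secant the entries have the same sign and agree up to a factor $L$, then $\mathbf P\in\mathcal P^{{\rm SR}(L)}$. Some matrices in $\mathcal P^{{\rm SR}(2)}\cap\mathcal P^{\rm ST}$ have rank at least $cn/\log n$ under every link.*

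The first statement covers BTL and Thurstone models with bounded scores. We next consider items described by several hidden attributes.

**Definition 5 (Smooth preferences)** *Let $s>1$, $L\ge1$ and $\ell=\lceil s\rceil-1$. The class $\mathcal P^{{\rm Sm}(D,s,L)}$ consists of the preference matrices $P_{ij}=f(x_i,x_j)$, with $x_i\in[0,1]^D$, that satisfy the following.*

*(S1) The partial derivatives of $f$ up to order $\ell$ are bounded by $L$, and those of order $\ell$ are $(s-\ell)$-Hölder with constant $L$.*

*(S2) For all $x,x'\in[0,1]^D$, we have $\operatorname{avg}_j\,(f(x,x_j)-f(x',x_j))^2\ge|x-x'|^2/L^2$.*

*(S3) Let $h_0=(L\log n/n)^{1/D}$. For all $i$ and $h\in[h_0,1]$, the number of items within distance $h$ of $x_i$ lies between $nh^D/L$ and $Lnh^D$.*

Both $f$ and the $x_i$ are unknown. Condition (S2) is identifiability: different attributes produce different preferences. For large $L$, (S3) holds with high probability for independent attributes whose density is bounded above and below.

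**Proposition 6** *Conditions (S1) and (S2) imply $\mathbf P\in\mathcal P^{{\rm SR}(\rho)}$ for some $\rho$ depending only on $D,s,L$.*

For analytic models, even identifiability can be dropped.

**Proposition 7** *Let $P_{ij}=f(x_i,x_j)$, with $f$ real-analytic on a neighborhood of $[0,1]^{2D}$. Suppose the empirical distribution of $x_1,\dots,x_n\in[0,1]^D$ converges weakly to a measure whose support has nonempty interior. Then the secant rank of $\mathbf P$ stays bounded as $n\to\infty$.*

This includes finite mixtures of BTL models and Thurstone models with unequal variances, with parameters in a compact box. In contrast, the noisy permutation model has secant rank at least $n/2$, since adjacent rows differ in only two entries.

## 4. Pairwise Ranking Algorithms

Given a current estimate $\mathbf B$ and a fresh batch of $b$ observations, define the *sampled residual*
$$\widetilde{\mathbf R}(\mathbf B)=\frac{n^2}{b}\sum_{(I,J,Y)}(Y-B_{IJ})\,\mathbf e_I\mathbf e_J^\top .$$
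Its mean is $\mathbf P-\mathbf B$.

Given a partition of the items into cells, a *block* is a product of two cells. The *block estimate* from a batch equals, on each block, the average of the values $Y$ observed there, or $\frac12$ if there are none.

The *tournament* of an estimate $\widehat{\mathbf P}$ lets $i$ beat $j$ when $\widehat P_{ij}>\widehat P_{ji}$, with ties broken arbitrarily.

> **Algorithm 1: Residual Splitting**
>
> By default, $T=\lfloor\frac1{32}\log_2n\rfloor$ and $b=\lfloor m/(2T+1)\rfloor$. Start with a single cell and repeat $T$ times:
>
> 1. Compute the block estimate $\mathbf B$ from a fresh batch. Compute $\widetilde{\mathbf R}=\widetilde{\mathbf R}(\mathbf B)$ from another.
> 2. Using Theorem 1, find sign vectors $x,y$ maximizing $\langle x,\widetilde{\mathbf R}[y]\rangle$ within a factor $c_0$.
> 3. Using Theorem 1, find a sign vector $v$, constant on cells, maximizing $\|\widetilde{\mathbf R}[v]\|^2$ within a factor $c_0$. Put $g=\widetilde{\mathbf R}[v]$.
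> 4. Let $\bar g_\alpha$ be the root mean square of $g$ on cell $\alpha$. Label $i\in\alpha$ by $0$ if $|g_i|\le\bar g_\alpha/2$, and otherwise by $(\operatorname{sign}g_i,\lceil\log_2(|g_i|/\bar g_\alpha)\rceil)$.
> 5. Split each cell according to $x_i$, $y_i$ and the label.
>
> **Output:** the block estimate $\widehat{\mathbf P}$ from a last batch, and the ranking $\widehat\sigma$ that PR returns on its tournament.

Step 2 detects error that is spread over many items. Step 3 detects error that is concentrated on a few.

For smooth preferences we run Algorithm 1 only to constant accuracy, which supplies suitable vectors $u_j$. We then alternate between estimating the scores $z_i$ and regressing on them. The constants below depend on $D,s,L$ and a moment order $q\ge2$. They are chosen in Appendix G.

> **Algorithm 2: Score and Smooth**
>
> Run Algorithm 1 on $C\log n$ fresh data sets, with constant $T$ and $b=Cn$. Select an output that is within $2\eta$ of more than half of the outputs, or any output if there is none. Merge its cells of size below $\theta n$ into one. Let $u_j\in\mathbb R^k$ be the standard basis vector indexing the cell of $j$.
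>
> Let $\mathcal G$ be the set of polynomials on $\mathbb R^{2k}$ of degree at most $\ell^2$ with coefficients in $[-\Lambda,\Lambda]$. Set $\widehat{\mathbf P}\equiv\frac12$. In round $t=1,2,\dots$, with bandwidth $h=h_t$ and batch size $b=b_t$:
>
> 1. From a fresh batch compute $\hat z=(\widehat{\mathbf P}+\widetilde{\mathbf R}(\widehat{\mathbf P}))[u]$, and clip each $\hat z_i$ to $[0,1]^k$.
> 2. Let $N_i$ be the $\nu=\lfloor nh^D/(2L)\rfloor$ items whose estimated scores are nearest to $\hat z_i$. Put $N=b\nu^2/n^2$.
> 3. Take another fresh batch. For each $(i,j)$, find $G\in\mathcal G$ minimizing
> $$\frac1N\sum_{(I,J,Y):\,I\in N_i,\,J\in N_j}\big(G(\hat z_I,\hat z_J)-Y\big)^2+\lambda\big(G(\hat z_i,\hat z_j)-\widehat P_{ij}\big)^2 .$$
> Replace $\widehat P_{ij}$ by $G(\hat z_i,\hat z_j)$, clipped to $[0,1]$.
>
> **Output:** the last $\widehat{\mathbf P}$, and the ranking $\widehat\sigma$ that PR returns on its tournament.

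Step 3 is a convex quadratic program in a bounded number of variables. Both algorithms run in polynomial time.

## 5. Analysis

### 5.1. Guarantees under Low-Secant-Rank Preferences

For a partition, let $\Pi$ be the projection that averages a vector over each cell. Define
$$\|\mathbf A\|_\square=\max_{x,y\in\{\pm1\}^n}\langle x,\mathbf A[y]\rangle,\qquad 
\|\mathbf A\|_\Pi=\max\Big\{\|\mathbf A\|_\square,\ \max_{v\in\{\pm1\}^n,\ \Pi v=v}\|\mathbf A[v]\|\Big\}.$$
The norm $\|\mathbf A\|_\Pi$ is at most $\|\mathbf A\|$, and measures what Steps 2 and 3 of Algorithm 1 can detect. The key fact is a reverse inequality that holds however fine the partition is.

**Lemma 8** *If $\mathbf P\in\mathcal P^{{\rm SR}(\rho)}$, then every partition satisfies*
$$\|\mathbf P-\Pi\mathbf P\Pi\|\le200\rho^2\,\|\mathbf P-\Pi\mathbf P\Pi\|_\Pi .$$

**Theorem 9 (Performance of Algorithm 1)** *There are absolute constants $c,C$ with the following property. Let $\mathbf P$ be a preference matrix with $\|\mathbf P-\mathbf P^\circ\|\le\beta$ for some $\mathbf P^\circ\in\mathcal P^{{\rm SR}(\rho)}$. If $m\ge C\rho^4n\log n$, then for every $K\ge1$,*
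$$\mathbb E\|\widehat{\mathbf P}-\mathbf P\|^2\ \le\ \varepsilon^2:=C\Big(n^{-c/\rho^4}+\rho^4\,\frac{n\log n}{mK}+\rho^4\beta^2\Big).$$

**Corollary 10 (Ranking under low secant rank)** *In the setting of Theorem 9, let $\pi(t)$ be the fraction of pairs with $|P_{ij}-\frac12|\le t$. For every $t>0$,*
$$\mathbb E\,\mathrm{dis}(\widehat\sigma,\mathbf P)\le\gamma\min_\sigma\mathrm{dis}(\sigma,\mathbf P)+(1+\gamma)\big(\pi(t)+4\varepsilon^2/t^2\big).$$
*In particular, on $\mathcal P^{{\rm SR}(\rho)}\cap\mathcal P^{\rm ST}\cap\mathcal P^{{\rm FT}(L)}$, using $O(\rho^4n\log n)$ pairs and $K\ge n^{c/\rho^4}$ gives $\mathbb E\,\mathrm{dis}(\widehat\sigma,\mathbf P)=O(n^{-c/(3\rho^4)})$.*

**Remark 1** With a known link and exactly low rank, the error can be driven to zero by increasing $K$. Theorem 9 instead has a polynomially small floor. By Proposition 6 and Theorem 13, such a floor is unavoidable in $\mathcal P^{{\rm SR}(\rho)}$ for large $\rho$, and its exponent must tend to zero as $\rho$ grows. We do not claim that $c/\rho^4$ is the best exponent.

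### 5.2. Guarantees under Smooth Preferences

Put
$$\delta=m^{-\frac{s}{2D}}+(mK)^{-\frac{s}{2s+2D}}+\sqrt{\frac n{mK}} .$$
The first two terms are the usual interpolation and regression rates for an $s$-smooth function of $2D$ *observed* variables. The next theorem shows that hiding the attributes costs only the third term and $O(n\log n)$ pairs.

**Theorem 11 (Performance of Algorithm 2)** *Fix $D,s,L$ and $q\ge2$. There is a constant $C$ such that the following holds for $Cn\log n\le m\le(n/\log n)^2$, all $K\ge1$ and all $\mathbf P\in\mathcal P^{{\rm Sm}(D,s,L)}$. There are numbers $a_i\ge0$ with*
$$\mathbb E|\widehat P_{ij}-P_{ij}|^q\le a_i^q+a_j^q\quad\text{for all }i,j,\qquad\operatorname*{avg}_ia_i^q\le(C\delta)^q .$$
*In particular, $\mathbb E\|\widehat{\mathbf P}-\mathbf P\|^2=O(\delta^2)$.*

**Corollary 12 (Ranking under smooth preferences)** *Suppose in addition that $\mathbf P\in\mathcal P^{{\rm FT}(L)}$.*

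*Part 1. We have $\mathbb E\,\mathrm{dis}(\widehat\sigma,\mathbf P)\le\gamma\min_\sigma\mathrm{dis}(\sigma,\mathbf P)+C(1+\gamma)\delta$.*

*Part 2. Let $s>2D$ and $\mathbf P\in\mathcal P^{\rm ST}$, and take $q$ large enough. Then $O(n\log n)$ pairs with $K\ge n^{s/D}$ give $\mathrm{dis}(\widehat\sigma,\mathbf P)=0$ with probability $1-O(1/n)$.*

## 6. Lower Bounds

The following bounds apply to all algorithms, efficient or not.

**Theorem 13** *Fix $D$ and $s>1$. Let $L$ be a large enough constant, let $n$ be large and even, and let $n\le m\le(n/\log n)^2$.*

*Part 1. Every estimator has $\mathbb E\|\widehat{\mathbf P}-\mathbf P\|^2\ge c\delta^2$ for some $\mathbf P\in\mathcal P^{{\rm Sm}(D,s,L)}\cap\mathcal P^{\rm ST}$.*

*Part 2. Let $s<2D$ and $m\le n(\log n)^{O(1)}$, and reveal the exact probabilities on the sampled pairs. In the worst case over $\mathcal P^{{\rm Sm}(D,s,L)}\cap\mathcal P^{\rm ST}\cap\mathcal P^{{\rm FT}(L)}$, every algorithm misses the exact ranking with probability at least $\frac14$, and has*
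$$\mathbb E\,\mathrm{dis}(\widehat\sigma,\mathbf P)\ge n^{-s/(2D)}(\log n)^{-O(1)}.$$

*Part 3. If (S2) is dropped, the worst-case value of $\mathbb E\|\widehat{\mathbf P}-\mathbf P\|^2$ is at least $c(n/m)^{2s+1}$ for every $K$.*

Thus Theorem 11 is optimal up to constants, and the threshold for exact ranking lies at $s=2D$. By Part 3, smoothness alone cannot give polynomially small error from $O(n\log n)$ pairs.

## 7. Conclusion

High accuracy from $O(n\log n)$ random pairs does not require a low-rank model. It is enough that differences between items are visible through bounded linear measurements, and a single algorithm exploits this without knowing the measurements. For identifiable smooth models, the optimal rate is attainable in polynomial time. Our guarantees are asymptotic, and we have not optimized the constants. The best dependence on $\rho$ and the boundary case $s=2D$ remain open.

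## Appendix A. Proofs of Propositions 3 and 4

**Proof of Proposition 3.** Let $v$ be a nonzero secant of $\mathbf P$. The corresponding secant of $\psi(\mathbf P)$ has the form $w=\mathbf V\xi$, with $\|w\|=|\xi|$. The assumptions give
$$|v_j|\le|w_j|/a\le\sqrt{\mu_0r}\,|\xi|/a,\qquad v_jw_j\ge w_j^2/(La).$$
Let $u_j$ be row $j$ of $\mathbf V$ divided by $\sqrt{\mu_0r}$. Then
$$|\xi|\,\Big|\operatorname*{avg}_jv_ju_j\Big|\ge\frac{\langle v,w\rangle}{\sqrt{\mu_0r}}\ge\frac{|\xi|^2}{La\sqrt{\mu_0r}} .$$
Combining the two displays proves the claim. ∎

**Proof of Proposition 4.** For the first statement take $u_j=1$.

For the second, consider $P_{ij}=\frac12+(i-j+\xi_{ij})/(4n)$, where $\xi$ is skew-symmetric with off-diagonal entries $\pm\frac18$. These matrices are transitive and satisfy the first statement with $L=5/3$. The weak ordering of the entries determines $\xi$ on every diagonal on which $\xi$ is not constant. So there are at least $2^{\binom n2-n}$ different weak orderings, and links preserve them.

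For a matrix of rank at most $r$, the weak ordering is a sign pattern of $n^4$ quadratics in $2nr$ variables. By Warren's theorem, $M$ quadratics in $V\le M$ variables have at most $(CM/V)^V$ sign patterns, zeros included (see Alon, 1995). This gives at most $\exp(Cnr\log n)$ orderings, so some matrix in our family needs $r\ge cn/\log n$. ∎

## Appendix B. Proof of Proposition 6

We prove a stronger statement that is also needed later. Constants depend on $D,s,L$.

**Lemma 14** *Assume (S1) and (S2). There is a constant $\eta_0>0$ with the following property. Take a partition into $k$ cells, let $\bar x_j$ be the mean attribute vector in the cell of $j$, and suppose $\operatorname{avg}_j|x_j-\bar x_j|^2\le\eta_0^2$. Let $u_j\in\mathbb R^k$ index the cell of $j$, and put $\phi(x)=\operatorname{avg}_jf(x,x_j)u_j$. Then*
$$|\phi(x)-\phi(x')|\ge c|x-x'|/\sqrt k\qquad\text{for all }x,x'\in[0,1]^D .$$

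**Proof** Let $g(y)=f(x,y)-f(x',y)$ and $a=\min(1,s-1)$. Integrating $\nabla_xf$ along the segment from $x'$ to $x$ gives
$$|g(y)|\le C|x-x'|,\qquad|g(y)-g(y')|\le C|x-x'|\,|y-y'|^a .$$
Put $v_j=g(x_j)$ and $\bar v_j=g(\bar x_j)$. By Jensen's inequality, $\|v-\bar v\|\le C\eta_0^a|x-x'|$. By (S2) this is at most $\|v\|/2$ for small $\eta_0$. Since $\bar v$ is constant on cells,
$$\frac{|x-x'|^2}{2L^2}\le\frac{\|v\|^2}2\le\langle v,\bar v\rangle\le C|x-x'|\sqrt k\,|\phi(x)-\phi(x')| .\qquad∎$$

Apply the lemma to a fine enough fixed grid. The secant of rows $i,i'$ has entries at most $C|x_i-x_{i'}|\le C'|\phi(x_i)-\phi(x_{i'})|$ in absolute value. This proves Proposition 6. ∎

## Appendix C. Proof of Proposition 7

The argument follows the Bautin ideal method (see Roytwarf and Yomdin, 1997). We use two standard facts about holomorphic germs at a point $t_0$.

- They form a Noetherian local ring, with maximal ideal $\mathfrak m$. By Krull's theorem, $\bigcap_k(\mathcal J+\mathfrak m^k)=\mathcal J$ for every ideal $\mathcal J$.
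- Let $\mathcal J$ be generated by $c_1,\dots,c_M$, and let $\Omega$ be a neighborhood of $t_0$. There are a smaller neighborhood $\Omega'$ and a constant $C$ such that every bounded holomorphic $g$ on $\Omega$ with germ in $\mathcal J$ satisfies $|g|\le C\sup_\Omega|g|\sum_a|c_a|$ on $\Omega'$ (Cartan; see Gunning and Rossi, 1965, Section II.D).

Let $\mu$ be the limit measure. Write $t=(x,x')$ and $F_t(y)=f(x,y)-f(x',y)$. For a multi-index $\alpha$, put $c_\alpha(t)=\int F_t(y)y^\alpha\,d\mu(y)$. Fix $t_0\in[0,1]^{2D}$, and let $\mathcal J$ be the ideal generated by all the $c_\alpha$. Finitely many of them generate it.

Let $\mathcal L$ be evaluation of a function, or of one of its first partial derivatives, at a point of the cube. For each $k$, the Taylor coefficients of $t\mapsto F_t$ at $t_0$ of order below $k$ span a finite-dimensional space of analytic functions of $y$. A function in this space whose moments all vanish is zero on the support of $\mu$, and hence on the cube. So on this space, $\mathcal L$ is a finite linear combination of moments.

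It follows that the germ of $t\mapsto\mathcal LF_t$ lies in $\mathcal J+\mathfrak m^k$ for every $k$, and hence in $\mathcal J$. These functions are bounded on a fixed complex neighborhood of $t_0$, uniformly in $\mathcal L$. The second fact and compactness now give a finite set $\mathcal N$ such that
$$\|F_t\|_{C^1}\le C\,|(c_\alpha(t))_{\alpha\in\mathcal N}|\qquad\text{for all }t\in[0,1]^{2D}.$$
Weak convergence on the cube is uniform over functions of bounded $C^1$ norm. So replacing $\mu$ by the empirical measure changes these moments by $o(1)\|F_t\|_{C^1}$. For large $n$ the inequality therefore holds for the empirical moments, with constant $2C$. Take $u_j=(x_j^\alpha)_{\alpha\in\mathcal N}/\sqrt{|\mathcal N|}$. ∎

## Appendix D. Proof of Lemma 8

Let $\mathbf R=\mathbf P-\Pi\mathbf P\Pi$ and $\mathbf A=(\mathbf I-\Pi)\mathbf P$. Since $\mathbf P+\mathbf P^\top$ is the all-ones matrix, $\mathbf P(\mathbf I-\Pi)=-\mathbf A^\top$. Hence $\mathbf R=\mathbf A-\Pi\mathbf A^\top$, and the two terms are orthogonal.

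Take $u$ from Definition 2. Put $z=\mathbf P[u]$ and $\zeta=\|z-\Pi z\|=\|\mathbf A[u]\|$. Define
$$w_i=\rho^2\operatorname*{avg}_{i'\text{ in the cell of }i}|z_i-z_{i'}|^2,\qquad\text{so that}\qquad\operatorname*{avg}_iw_i=2\rho^2\zeta^2 .$$
Row $i$ of $\mathbf A$ is an average of secants, so $A_{ij}^2\le w_i$ for every $j$. Therefore
$$\|\mathbf R\|\le\sqrt2\,\|\mathbf A\|\le2\rho\zeta .\tag{1}$$
We may assume $\zeta>0$. Put $\mathbf F=(\mathbf I-\Pi)\mathbf P(\mathbf I-\Pi)$. Since $\mathbf A\Pi=\mathbf R\Pi$, we have $\mathbf A[u]=\mathbf R[\Pi u]+\mathbf F[u]$. One of these two terms has norm at least $\zeta/2$.

*Case 1: $\|\mathbf R[\Pi u]\|\ge\zeta/2$.* The entries of $\Pi u$ are constant on cells and have norm at most one. Apply Theorem 1 to the Gram matrix of the vectors $\mathbf R[\mathbf 1_\alpha]$, indexed by cells $\alpha$. It gives a sign vector $v=\Pi v$ with $\|\mathbf R[v]\|^2\ge\zeta^2/8$.

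*Case 2: $\|\mathbf F[u]\|\ge\zeta/2$.* Since $\mathbf F=-(\mathbf I-\Pi)\mathbf A^\top$, we have $|F_{ij}|\le2\sqrt{w_j}$. So for every $i$,
$$|\mathbf F[u]_i|\le2\operatorname*{avg}_j\sqrt{w_j}\le2\sqrt2\,\rho\zeta .$$
It follows that
$$\operatorname*{avg}_i|\mathbf F[u]_i|\ge\frac{\zeta^2/4}{2\sqrt2\,\rho\zeta}=\frac{\zeta}{8\sqrt2\,\rho}.$$
By Theorem 1, the left side is at most $2\|\mathbf F\|_\square$. Also $\mathbf F=(\mathbf I-\Pi)\mathbf R(\mathbf I-\Pi)$, and $\mathbf I-\Pi$ maps $[-1,1]^n$ into $[-2,2]^n$. Thus $\|\mathbf F\|_\square\le4\|\mathbf R\|_\square$.

In both cases $\|\mathbf R\|_\Pi\ge\zeta/(64\sqrt2\,\rho)$. Combining this with (1) proves the lemma, since $128\sqrt2<200$. ∎

## Appendix E. Proof of Theorem 9

All constants here are absolute. For a partition, put $p_\alpha=|\alpha|/n$ and $\Psi=\sum_\alpha\sqrt{p_\alpha}$. We use $\Psi\ge1$ in place of the number of cells.

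**Lemma 15** *Fix a partition and a batch size $b\ge n$.*

*(a) The block estimate satisfies $\mathbb E\|\mathbf B-\Pi\mathbf P\Pi\|^2\le\Psi^2/\sqrt n$.*

*(b) Fix $\mathbf B\in[0,1]^{n\times n}$, and put $\mathbf R=\mathbf P-\mathbf B$ and $\mathbf Z=\widetilde{\mathbf R}(\mathbf B)-\mathbf R$. Then*
$$\mathbb E\|\mathbf Z\|_\Pi^2\le C\,\frac nb\Big(\|\mathbf R\|^2+\frac1K\Big)+C\,\frac{\Psi^2}{\sqrt n}.$$

**Proof** (a) A block of mass $p=p_\alpha p_{\alpha'}$ receives $M\sim\mathrm{Bin}(b,p)$ observations. Its mean squared error is at most
$$\mathbb E\frac1{M+1}\le\min\Big(1,\frac1{bp}\Big)\le(bp)^{-1/2}.$$
Multiply by $p$ and sum over blocks.

(b) For one observation let $\xi=Y-B_{IJ}$. Then $|\xi|\le1$ and $\mathbb E\xi^2\le\|\mathbf R\|^2+1/K$.

The quantity $\langle x,\mathbf Z[y]\rangle$ is the centered average of $b$ copies of $\xi x_Iy_J$. Symmetrize with random signs and condition on the data. For each of the $4^n$ pairs $(x,y)$, the resulting average is sub-Gaussian with variance proxy $b^{-2}\sum\xi^2$. Hence $\mathbb E\|\mathbf Z\|_\square^2\le C(n/b)\,\mathbb E\xi^2$.

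For a fixed sign vector $v$, the vector $\mathbf Z[v]$ is the centered average of $b$ copies of $n\xi v_J\mathbf e_I$. So $\mathbb E\|\mathbf Z[v]\|^2\le(n/b)\,\mathbb E\xi^2$. When $v=\Pi v$, the quantity $\|\mathbf Z[v]\|^2$ is a quadratic form in the cell signs with coefficients $H_{\alpha\alpha'}=\langle\mathbf Z[\mathbf 1_\alpha],\mathbf Z[\mathbf 1_{\alpha'}]\rangle$. Therefore
$$\mathbb E\max_{v=\Pi v}\|\mathbf Z[v]\|^2\le\frac nb\,\mathbb E\xi^2+\sum_{\alpha,\alpha'}\sqrt{\operatorname{Var}H_{\alpha\alpha'}} .$$

To bound the variances, let $W^\alpha=n\xi\,\mathbf 1(J\in\alpha)\,\mathbf e_I$ and $X^\alpha=W^\alpha-\mathbb EW^\alpha$. Indexing observations by $o$, we have
$$H_{\alpha\alpha'}=b^{-2}\sum_{o,o'}\langle X_o^\alpha,X_{o'}^{\alpha'}\rangle .$$
Since $I$ and $J$ are independent, $\mathbb E\langle X^\alpha,w\rangle^2\le p_\alpha\|w\|^2$ for fixed $w$. Also $\mathbb E\|X^{\alpha'}\|^2\le np_{\alpha'}$. The terms with $o\ne o'$ are centered, and are uncorrelated unless they involve the same two observations. Their total contribution has variance at most $2np_\alpha p_{\alpha'}/b^2$.

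The entries of $\mathbb EW^\alpha$ are at most $p_\alpha$ in absolute value. So for a single observation,
$$|\langle X^\alpha,X^{\alpha'}\rangle|\le n\mathbf 1(\alpha=\alpha',J\in\alpha)+p_{\alpha'}\mathbf 1(J\in\alpha)+p_\alpha\mathbf 1(J\in\alpha')+p_\alpha p_{\alpha'} .$$
The terms with $o=o'$ thus contribute variance at most $Cb^{-3}\big(n^2p_\alpha\mathbf 1(\alpha=\alpha')+p_\alpha p_{\alpha'}\big)$. As $b\ge n$, the standard deviations sum to at most $C(\Psi^2+\Psi)/\sqrt n$. ∎

**Proof of Theorem 9.** We allow any $T\le\frac1{32}\log_2n$ and any $b\ge C\rho^4n$.

*The partition stays simple.* By Markov's inequality, the labels $(\pm,l)$, for $l\ge0$, together occupy at most a fraction $4^{1-l}$ of a cell. Splitting by labels therefore multiplies $\Psi$ by at most $1+\sqrt2\sum_{l\ge0}2^{1-l}<8$. Splitting by $(x_i,y_i)$ multiplies it by at most $2$. Hence throughout,
$$\Psi\le16^T,\qquad\Psi^2/\sqrt n\le n^{-1/4}.\tag{2}$$

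*Each round makes progress.* Let $\Pi$ and $\Pi'$ be the projections before and after a round. Put
$$\Phi=\|\mathbf P-\Pi\mathbf P\Pi\|^2,\qquad\Phi'=\|\mathbf P-\Pi'\mathbf P\Pi'\|^2,\qquad\tau=\|\mathbf B-\Pi\mathbf P\Pi\| .$$
Let $\mathbf R=\mathbf P-\mathbf B$, $\mathbf Z=\widetilde{\mathbf R}-\mathbf R$ and $\Gamma=\|\Pi'\mathbf R\Pi'\|$. Since $\mathbf B$ is constant on the blocks of both partitions, orthogonality gives
$$\|\mathbf R\|^2=\Phi+\tau^2,\qquad\Phi'=\|\mathbf R\|^2-\Gamma^2 .\tag{3}$$

The vectors $x,y$ are constant on the new cells, so
$$\Gamma\ge\langle x,\mathbf R[y]\rangle\ge c_0\|\widetilde{\mathbf R}\|_\square-\|\mathbf Z\|_\Pi .$$
Next, round $g_i$ to $0$ at label $0$, and to $\pm\frac342^l\bar g_\alpha$ at label $(\pm,l)$. This changes $g_i$ by at most $\max(\bar g_\alpha,|g_i|)/2$, and the result is constant on the new cells. Hence $\|g-\Pi'g\|^2\le\|g\|^2/2$. Since $v=\Pi'v$,
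$$\Gamma\ge\|\Pi'\mathbf R[v]\|\ge\|g\|/\sqrt2-\|\mathbf Z\|_\Pi .$$
By the choice of $v$, these two bounds together give $\|\mathbf R\|_\Pi\le C(\Gamma+\|\mathbf Z\|_\Pi)$.

The matrix $\mathbf R$ is within $\beta+\tau$ of $\mathbf P^\circ-\Pi\mathbf P^\circ\Pi$ in the norm $\|\cdot\|$. Lemma 8 therefore yields $\|\mathbf R\|\le C\rho^2(\Gamma+\|\mathbf Z\|_\Pi+\beta+\tau)$, and so
$$\Gamma^2\ge c\rho^{-4}\|\mathbf R\|^2-C\big(\|\mathbf Z\|_\Pi^2+\beta^2+\tau^2\big).$$
Insert this in (3), and apply Lemma 15 and (2) conditionally on the earlier batches. Because $b\ge C\rho^4n$, the noise term proportional to $\|\mathbf R\|^2$ is at most half of the gain. We obtain
$$\mathbb E\Phi'\le(1-c\rho^{-4})\,\mathbb E\Phi+C\Big(\frac n{bK}+\beta^2+n^{-1/4}\Big).$$

*Conclusion.* Iterate, and apply Lemma 15(a) to the last batch:
$$\mathbb E\|\widehat{\mathbf P}-\mathbf P\|^2\le e^{-cT/\rho^4}+C\rho^4\Big(\frac n{bK}+\beta^2+n^{-1/4}\Big).\tag{4}$$
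Now take the default $T$ and $b$. If $\rho^4\le\log n$, then $\rho^4n^{-1/4}\le Cn^{-1/8}$ and the theorem follows. Otherwise $n^{-c/\rho^4}\ge e^{-c}$ and the theorem is trivial. ∎

## Appendix F. Proof of Corollary 10

Let $\chi$ be the fraction of pairs that are tied in $\mathbf P$ or wrongly oriented in the tournament of $\widehat{\mathbf P}$. For any ranking, its disagreements with $\mathbf P$ and with that tournament differ by at most $\chi$. As in Lemma 20 of Rajkumar and Agarwal (2016), this gives
$$\mathrm{dis}(\widehat\sigma,\mathbf P)\le\gamma\min_\sigma\mathrm{dis}(\sigma,\mathbf P)+(1+\gamma)\chi .\tag{5}$$
If $\{i,j\}$ is wrongly oriented, one of $\widehat P_{ij},\widehat P_{ji}$ has error at least $|P_{ij}-\frac12|$. Hence $\chi\le\pi(t)+4\|\widehat{\mathbf P}-\mathbf P\|^2/t^2$. For the last statement, use $\pi(t)\le2Lt$ and take $t=\varepsilon^{2/3}$. ∎

## Appendix G. Proof of Theorem 11

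Constants depend on $D,s,L,q$, and we may assume that $n$ is large. We use two classical results.

- *Rosenthal (1970).* For independent centered $X_o$,
$$\mathbb E\Big|\sum X_o\Big|^q\le C_q\Big[\Big(\sum\mathbb EX_o^2\Big)^{q/2}+\sum\mathbb E|X_o|^q\Big].$$
For independent nonnegative $X_o$ and $p\ge1$, $\mathbb E(\sum X_o)^p\le C_p[(\sum\mathbb EX_o)^p+\sum\mathbb EX_o^p]$.
- *Stone (1977).* Among distinct points in $\mathbb R^k$, each point is one of the $\nu$ nearest neighbors of at most $C_k\nu$ points. To apply this, Algorithm 2 breaks ties by appending a distinct infinitesimal coordinate to each $\hat z_i$.

We also need that well-spread items control polynomials.

**Lemma 16** *Assume (S3), and fix a degree and constants $c_1,C_1>0$. There is $\tau\in(0,1)$ with the following property. Let $h\in[h_0/\tau,1]$, and let $S$ consist of at least $c_1nh^D$ items within distance $C_1h$ of a point $x_0$. Then every polynomial $p$ of at most that degree, with unit coefficient vector, satisfies*
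$$\operatorname*{avg}_{a\in S}\,p\big((x_a-x_0)/h\big)^2\ge\tau^2/2 .$$

**Proof** Let $V(\tau)$ be the supremum, over such $p$, of the volume of $\{t:|t|\le C_1+1,\ |p(t)|\le\tau\}$. A nonzero polynomial vanishes on a null set, so compactness of the unit sphere of coefficients gives $V(\tau)\to0$ as $\tau\to0$.

Among the rescaled points of $S$ where $|p|\le\tau$, choose a maximal $\tau$-separated subset. The balls of radius $\tau/2$ around its points are disjoint, and $|p|\le C\tau$ on them. So the subset has at most $C\tau^{-D}V(C\tau)$ points. By (S3), each is within rescaled distance $\tau$ of at most $Ln(\tau h)^D$ items. Thus $|p|\le\tau$ on at most $Cnh^DV(C\tau)$ items of $S$. For small $\tau$ this is at most $|S|/2$. ∎

**Step 1: initialization.** By Proposition 6, (4) and Markov's inequality, suitable constants $T$ and $b/n$ give each run of Algorithm 1 error at most $\eta$ with probability at least $\frac34$. With probability at least $1-n^{-sq}$, more than half of the runs succeed. The selected output then has error at most $3\eta$. We condition on this event until Step 6.

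The selected output is constant on blocks, so its partition satisfies $\|(\mathbf I-\Pi)\mathbf P\|\le3\eta$. Writing variances as averages of squared differences, (S2) gives $\operatorname{avg}_j|x_j-\bar x_j|^2\le9L^2\eta^2$. By (2), the merged cells have total mass at most $16^T\sqrt\theta$.

Choose $\eta$ and then $\theta$ small. Lemma 14 then applies, with $k\le1+1/\theta$. So $\phi$ is bi-Lipschitz with bounded constants, and has bounded $s$-Hölder norm. The true scores are $z_i=\mathbf P[u]_i=\phi(x_i)\in[0,1]^k$.

We claim that, for a suitable $\Lambda$, each pair $(i,j)$ has a polynomial $G^*\in\mathcal G$ with
$$|G^*(\phi(x),\phi(y))-f(x,y)|\le C(|x-x_i|+|y-x_j|)^s\quad\text{for all }x,y .\tag{6}$$
The derivative of $\phi$ at $x_i$ has a left inverse $\mathbf M$ of bounded norm. The Taylor polynomial of $t\mapsto\mathbf M(\phi(x_i+t)-z_i)$ is $t$ plus higher-order terms with bounded coefficients. Its formal inverse $Q_i$, truncated at degree $\ell$, has bounded coefficients and satisfies
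$$Q_i\big(\mathbf M(\phi(x)-z_i)\big)=x-x_i+O(|x-x_i|^s).$$
Substituting this, and its analogue for $j$, into the Taylor polynomial of $f$ at $(x_i,x_j)$ proves (6). All members of $\mathcal G$ are $C$-Lipschitz on $[0,1]^{2k}$.

**Step 2: scores.** Consider one round with $b\ge n$, $N\ge1$, $\lambda\le1$ and $Ch_0\le h\le1$. Let $E_{ij}=|\widehat P_{ij}-P_{ij}|$ before the round, let $E'_{ij}$ be the error after it, and put $e_i=|\hat z_i-z_i|$.

Before clipping, $\hat z_i-z_i$ is the centered sum of $b$ copies of $\frac nb(Y-\widehat P_{IJ})\mathbf 1(I=i)u_J$. The noise $Y-P_{IJ}$ is conditionally sub-Gaussian with variance proxy at most $1/K$. Rosenthal's inequality, applied to each coordinate, gives
$$\mathbb Ee_i^q\le C(n/b)^{q/2}\Big(\operatorname*{avg}_j\mathbb EE_{ij}^q+K^{-q/2}\Big).\tag{7}$$

**Step 3: neighborhoods.** Let $B_i=\{a:|x_a-x_i|\le h\}$, and define
$$\bar e_i^{\,q}=e_i^q+\operatorname*{avg}_{a\in B_i}e_a^q+\operatorname*{avg}_{a\in N_i}e_a^q .$$
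Double counting, with (S3) for $B_i$ and Stone's lemma for $N_i$, gives
$$\operatorname*{avg}_i\bar e_i^{\,q}\le C\operatorname*{avg}_ie_i^q .\tag{8}$$
At least half of $B_i$, and so at least $\nu$ items, have $e_a\le2\bar e_i$. Hence every $a\in N_i$ satisfies
$$|\hat z_a-\hat z_i|\le C(h+\bar e_i),\qquad|x_a-x_i|\le C(h+\bar e_i+e_a).\tag{9}$$

Fix $(i,j)$, and condition on everything before the regression batch. Put $\omega=h^s+\bar e_i+\bar e_j$. All score errors are bounded and $s>1$, so (6) and (9) give
$$|G^*(\hat z_a,\hat z_{a'})-P_{aa'}|\le C(\omega+e_a+e_{a'})\qquad\text{on }N_i\times N_j .\tag{10}$$

**Step 4: the regression.** Let $G$ be the minimizer. Put $\Delta=G-G^*$ and $\Delta_0=\Delta(\hat z_i,\hat z_j)$. Let $\|\cdot\|_S^2$ denote $1/N$ times the sum of squares over the observations in $N_i\times N_j$. Their expected number is $N$.

Write $Y-G^*(\hat z_I,\hat z_J)$ as the noise $Y-P_{IJ}$ plus the misfit bounded in (10). Compare the objective at $G$ and at $G^*$, and apply Cauchy–Schwarz. This gives
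$$\big(\|\Delta\|_S^2+\lambda\Delta_0^2\big)^{1/2}\le W+2\sqrt\lambda\,E_{ij},\tag{11}$$
where
$$W=2\|\text{misfit}\|_S+2\|\text{projected noise}\|_S+C(e_i+e_j).$$
Here the noise is projected onto the span of the evaluation vectors of $\mathcal G$, which has bounded dimension.

The projected noise has $q$-th moment at most $C(NK)^{-q/2}$. The misfit has $q$-th moment at most $C\omega^q$, by (10) and the nonnegative form of Rosenthal's inequality. Hence
$$\mathbb EW^q\le C\big(\omega^q+(NK)^{-q/2}\big).\tag{12}$$

**Step 5: from the sample to the pair $(i,j)$.** We claim that, with conditional probability at least $1-C/N$,
$$|\Delta_0|\le C\|\Delta\|_S+C\omega .\tag{13}$$

Suppose first that $\max(\bar e_i,\bar e_j)>h$. By (9), every sampled point $(\hat z_I,\hat z_J)$ of $N_i\times N_j$ is within $C\omega$ of $(\hat z_i,\hat z_j)$. By Chebyshev's inequality, there are at least $N/2$ such points with probability at least $1-4/N$. Since $\Delta$ is Lipschitz, (13) follows.

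Suppose now that $\bar e_i,\bar e_j\le h$. Let $S_i=\{a\in N_i:e_a\le2\bar e_i\}$, and define $S_j$ likewise. Each has at least $\nu/2$ items, and by (9) these lie within $Ch$ of $x_i$ or $x_j$ respectively.

Let $p$ be the Taylor polynomial of degree $\ell$ of $\Delta(\phi(x),\phi(y))$ at $(x_i,x_j)$. Then $|\Delta(\hat z_a,\hat z_{a'})-p(x_a,x_{a'})|\le C\omega$, both on $S_i\times S_j$ and at $(i,j)$.

Express $p$ in the monomials of $(x-x_i)/h$ and $(y-x_j)/h$. Form the Gram matrix of these monomials over the observations in $S_i\times S_j$, divided by $N$. Its mean is at least $c\mathbf I$, by Lemma 16 applied to each factor and a tensor product. Its entries have bounded means and variances at most $C/N$. So with probability at least $1-C/N$, its eigenvalues lie in $[c/2,C]$.

On that event there are at most $CN$ such observations, and the coefficient vector of $p$ has norm at most $C\|\Delta\|_S+C\omega$. Its constant coefficient is $p(x_i,x_j)$. This proves (13).

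**Step 6: the recursion.** We have $E'_{ij}\le|\Delta_0|+C\omega$. Use (13) and (11) on the event of Step 5. Off that event, (11) still gives $|\Delta_0|\le W/\sqrt\lambda+2E_{ij}$. With (12), the conditional expectation satisfies
$$\mathbb E(E'_{ij})^q\le C\lambda^{-q/2}\big(\omega^q+(NK)^{-q/2}\big)+C\big(\lambda^{q/2}+1/N\big)E_{ij}^q,$$
where $C$ does not depend on $\lambda$. Fix $\lambda$ small, and require $N$ to exceed a large constant, so that the last coefficient is at most $4^{-q}$.

Define $a_{0,i}=1$ and, using the quantities of round $t$,
$$a_{t,i}^q=4^{-q}a_{t-1,i}^q+C\big(h^{sq}+(NK)^{-q/2}+\mathbb E\bar e_i^{\,q}\big).$$
By induction, the error at $(i,j)$ after round $t$ has $q$-th moment at most $a_{t,i}^q+a_{t,j}^q$. By (7) and (8), the average $A_t=\operatorname{avg}_ia_{t,i}^q$ satisfies
$$A_t\le4^{-q}A_{t-1}+C\Big(h^{sq}+(NK)^{-q/2}+(n/b)^{q/2}\big(A_{t-1}+K^{-q/2}\big)\Big).$$
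Note that $N\ge cbh^{2D}$. Put $\delta_t=2^{-t}$, and choose
$$h_t=c_2\delta_t^{1/s},\qquad b_t=\Big\lceil C_2\big(n+\delta_t^{-2D/s}\big)\Big(1+\frac1{K\delta_t^2}\Big)\Big\rceil,$$
with $c_2$ small and then $C_2$ large. Induction gives $A_t\le\delta_t^q$.

Stop at the last $t$ with $\delta_t\ge C_3\delta$, for a large constant $C_3$. If there is no such $t\ge1$, the theorem is trivial. The number of pairs used is at most
$$C\Big(n\log n+\delta_t^{-2D/s}+\frac{n+\delta_t^{-2D/s}}{K\delta_t^2}\Big)\le m .$$
Since $m\le(n/\log n)^2$, every bandwidth is at least $c_2C_3^{1/s}(\log n/n)^{1/D}$. So the requirement $h\ge Ch_0$ holds for large $C_3$.

Finally, average $a_{t,i}^q$ over the initialization, and add its failure probability $n^{-sq}\le\delta^q$. This gives the numbers $a_i^q$. ∎

## Appendix H. Proof of Corollary 12

Let $d_{ij}=|P_{ij}-\frac12|$. By Markov's inequality, $\{i,j\}$ is wrongly oriented with probability at most $\min\{1,2(a_i^q+a_j^q)/d_{ij}^q\}$. Since $\mathbf P$ has few near-ties,
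$$\sum_{j\ne i}\min\{1,2a_i^q/d_{ij}^q\}\le\int_0^1Lna_i(2/y)^{1/q}\,dy\le Cna_i .$$
So $\mathbb E\chi\le C\operatorname{avg}_ia_i\le C\delta$, and (5) gives Part 1.

In Part 2 we have $\delta\le3n^{-s/(2D)}$ and $d_{ij}\ge1/(Ln)$ for $i\ne j$. The probability that any pair is wrong is at most $Cn^2(n\delta)^q$. This is $O(1/n)$ once $q(\frac s{2D}-1)\ge3$. If no pair is wrong, (5) gives $\mathrm{dis}(\widehat\sigma,\mathbf P)=0$. ∎

## Appendix I. Proof of Theorem 13

**The attributes.** Let $1/h$ be an integer, with $h\ge c(\log n/n)^{1/D}$, and let $0\le\epsilon\le h/8$. Put $n'=n/2$ and $B=\lfloor(n')^{1/D}\rfloor$.

For $0\le a<n'$, define a point with first coordinate $a/n'$. Its other coordinates are the $D-1$ lowest base-$B$ digits of $a$, each divided by $B$. Every axis-parallel cube in $[0,1]^D$ of side $r\ge Cn^{-1/D}$ contains $\Theta(nr^D)$ of these points.

Divide $[0,1]^D$ into grid cubes of side $h$. Contract the points in each grid cube by a factor $2$ towards its center, and call the results $v_a$. Place two items, called *twins*, at $v_a$ and $v_a+\epsilon\mathbf e_1$. One bit per pair of twins decides which item takes which position.

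These attributes satisfy (S3) with a constant depending only on $D$. For the upper bound, the contraction shrinks distances by at most a factor $2$. For the lower bound at radius $r\ge Ch$, note that each point moves by $O(h)$. At smaller radii, use a cube of side $cr$ inside the item's own grid cube.

Within each slab of width $h$, the first coordinates of the $v_a$ form an arithmetic progression with step $1/n$. Hence at least $\epsilon n-1$ items have first coordinate strictly between those of any two twins.

**The preference function.** Fix a smooth function from $\mathbb R^D$ to $[0,1]$ that is supported in $(0,1)^D$ and equals $1$ on $[\frac18,\frac78]^D$. Let $\varphi_Q$ be its rescaling to the grid cube $Q$. It equals $1$ at every item in $Q$. For a symmetric array $\theta_{QQ'}\in[-1,1]$ and a small constant $\kappa$, put
$$f(x,y)=\tfrac12+(x^{(1)}-y^{(1)})\,w(x,y),$$
$$w(x,y)=\frac18\Big(1+\frac1D\sum_{l\ge2}x^{(l)}y^{(l)}\Big)+\kappa h^s\sum_{Q,Q'}\theta_{QQ'}\varphi_Q(x)\varphi_{Q'}(y),$$
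where superscripts denote coordinates. The function $w$ is symmetric with values in $[\frac1{16},\frac5{16}]$. So $\mathbf P$ is a transitive preference matrix with entries in $[\frac3{16},\frac{13}{16}]$. Condition (S1) holds by the scaling of the bumps.

For (S2), first take $\theta=0$. As a polynomial in $y$, the difference $f(x,y)-f(x',y)$ has constant coefficient $(x^{(1)}-x'^{(1)})/8$. For $l\ge2$, its coefficient of $y^{(1)}y^{(l)}$ is $-(x^{(l)}-x'^{(l)})/(8D)$. Lemma 16 at scale one gives (S2). The bumps contribute a $C\kappa$-Lipschitz perturbation, so (S2) persists for small $\kappa$.

If $\epsilon$ is an odd multiple of $1/(2n)$, all first coordinates are $1/(2n)$-separated. Then $\mathbf P\in\mathcal P^{{\rm FT}(64)}$.

We use Assouad's lemma in the following form (see Tsybakov, 2009). Index a family of matrices by bits, and assign disjoint sets of entries to the bits. Suppose flipping bit $a$ always changes the law of the data by at most $\frac12$ in total variation, and changes its entries by at least $\Delta_a$ in the norm $\|\cdot\|$. Then the worst-case squared risk is at least $\sum_a\Delta_a^2/8$.

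**Proof of Part 1.** First let the bits be $\theta_{QQ'}\in\{\pm1\}$, with $\epsilon=0$. A flip affects each observation with probability $O(h^{2D})$. It therefore has total variation $O(mh^{2D})$ and Kullback–Leibler divergence $O(mKh^{2D+2s})$. Take $h$ to be a small constant multiple of
$$\max\{m^{-1/(2D)},(mK)^{-1/(2s+2D)}\}.$$
One of the two bounds makes the total variation at most $\frac12$. The squared changes sum to $4\kappa^2h^{2s}\operatorname{avg}_{i,j}(x_i^{(1)}-x_j^{(1)})^2\ge ch^{2s}$. This gives the first two terms of $\delta$.

Next take $h=1$, $\theta=0$ and $\epsilon=c\sqrt{n/(mK)}$, and use the twins' bits. A flip changes only two rows and two columns, each by $O(\epsilon)$ per entry. Its divergence is $O(mK\epsilon^2/n)$, which is small. Assign to the bit the row of one twin. By (S2), the flip changes this row by squared amount at least $c\epsilon^2/n$. Summing over the $n/2$ bits gives the third term.

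**Proof of Part 2.** Let $d=m/n$, and let $h$ be a small constant multiple of $(dm)^{-1/(2D)}$. Let $\epsilon$ be the largest odd multiple of $1/(2n)$ below $c'h^s/d^2$, for a small constant $c'$. Since $s<2D$, it exists for large $n$, and $\epsilon\ge n^{-s/(2D)}(\log n)^{-O(1)}$.

Draw the twins' bits uniformly. Draw $\theta_{QQ'}$ uniformly from $[-1,1]$, independently over unordered pairs of grid cubes. Fix one pair of twins, and condition on the other bits. With probability at least $\frac34$, the sampled pairs have all of the following properties.

1. At most $100d$ of them involve a twin. The expected number is at most $4d$.
2. In each of these, the other item's first coordinate is at least $c/d$ from those of both twins. This fails with probability $O(c)$.
3. Each of these is the only sampled pair in its unordered pair of grid cubes. This fails with probability $O(dmh^{2D})$.

This event does not depend on the twins' bit. On it, the values involving the twins are independent of one another and of all other observed values. Each is uniform on an interval of length at least $c\kappa h^s/d$, and flipping the bit moves the endpoints by at most $\epsilon$. The other observed values are unaffected. So the flip has total variation at most $\frac14+O(\epsilon d^2/h^s)\le\frac12$.

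Any algorithm therefore misorders these twins with probability at least $\frac14$. When it does, each item between them is misordered with at least one of them. Including the twins' own pair, this makes at least $\epsilon n$ wrong pairs. Each wrong pair is counted for at most two pairs of twins. Hence $\mathbb E\,\mathrm{dis}(\widehat\sigma,\mathbf P)\ge c\epsilon$ under the prior.

**Proof of Part 3.** Take $h=1$ and $\epsilon=cn/m$. Let $S$ be smooth, odd and strictly increasing on $[-1,1]$, with $S(t)=\operatorname{sign}t$ for $|t|\ge1$. Replace $f$ by
$$f(x,y)=\tfrac12+\kappa\epsilon^sS\big((x^{(1)}-y^{(1)})/\epsilon\big).$$
Conditions (S1) and (S3) still hold. Swapping two twins changes only their entries against items whose first coordinate is within $2\epsilon$ of theirs. Such an entry is sampled with probability $O(\epsilon m/n)\le\frac12$. In the row of either twin, at least $\epsilon n-1$ entries change by at least $\kappa\epsilon^sS(\frac12)$. Assouad's lemma gives risk at least $c\epsilon^{2s+1}$. ∎
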